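\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{Sharp limits to dimension reduction in heavy-tailed linear structural equation models with non-negative weights and hidden nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal analysis of extremes is easier when it can be based on angular measures of low dimension. We determine how low this dimension can be for linear structural equation models with non-negative weights, non-negative innovations of known common tail index $\alpha$, and any finite number of hidden nodes. Pairs of nodes give the causal order and the direct effects, but what else they give depends on the exact value of $\alpha$. To decide in every graph whether $r\ge2$ nodes share a hidden cause, angular measures of dimension $r+1$ are necessary and sufficient, except that the answer is $r$ when $\alpha=r$. Thus pairs always reveal which pairs are confounded if and only if $\alpha=2$. We then consider the factor by which an intervention on several nodes reduces the tail probability of another node. Its minimax error, over all graphs and all rules based on margins of dimension $m\ge2$, equals the error of best uniform approximation of $t^\alpha$ on $[0,1]$ by polynomials of degree $m-1$, except that it is zero when $\alpha=m$. For pairs this error vanishes at $\alpha=2$ and yet tends to $1/8$ as $\alpha\to2$. The lower bound for interventions persists when the complete $m$-variate distributions are known. It also holds without hidden nodes if the scalings of weighted maxima are known only up to a fixed positive error.

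\medskip\noindent
{\em AMS 2020 Subject Classifications:} primary: 60G70; 62D20; 62G32; 62H22; secondary: 41A10

\noindent
\textbf{Keywords:} angular measure; causal discovery; hidden confounding; intervention; linear structural equation model; polynomial approximation
\end{abstract}

\section{Introduction and motivation}

A flood at a gauging station may be caused by high discharges upstream, or by an unrecorded storm that covers several catchments. Separating these mechanisms is necessary if one wants to know what regulating the upstream stations would achieve. Extreme observations are scarce, and days on which a whole network is recorded may be scarce too, so methods that examine only a few stations at a time are attractive.

\citet{krali} studies the linear structural equation model with non-negative weights, or LSEM+,
\begin{equation}\label{lsem}
X_i=\sum_{j} b_{ij}X_j+s_iZ_i,\qquad b_{ij}\ge0,\quad s_i>0,
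\end{equation}
on a directed acyclic graph (DAG). The innovations $Z_i$ are independent and regularly varying with index $\alpha$, which is set to $2$. Refining \citet{KK}, he orders the nodes by comparing the scalings of weighted maxima. His first step uses bivariate angular measures, but the dimension then grows with the number of ordered nodes, and his paper ends by asking whether it can be reduced further.

For the causal order alone, the answer at the population level is known to be two. The causal tail coefficient of \citet{gnecco} is bivariate and tolerates hidden confounders, and \citet{BK} use it to build confidence statements for ancestral relations. Pairs also give total causal effects, either through these coefficients \citep{RB} or through minimal ratios \citep{GKL,routh}. Hidden nodes are considered by \citet{KDK} for max-linear models, by \citet{LS} under unequal tail indices, and by \citet{BT}, who identify the effect of a treatment with the help of auxiliary variables. These results might suggest that a small fixed dimension is enough for every causal question about an LSEM+.

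In this paper we locate the point at which this fails. We allow hidden nodes and consider the two tasks that follow the causal ordering. The first is to complete the graph by finding the nodes that share a hidden cause. Theorem~\ref{thm:cause} shows that the dimension required for $r$ nodes is exactly $r+1$ in the worst case, unless $\alpha=r$, when it is $r$. On a river network with $\alpha>1$ and $\alpha\ne2$, pairs can fail to reveal whether two stations are confounded precisely when both stations have at least two parents (Corollary~\ref{cor:tree}).

The second task is to predict extremes after an intervention. Theorem~\ref{thm:exact} gives, for every graph, the dimension needed to compute the resulting scaling of a node. Our main result, Theorem~\ref{thm:minimax}, gives the exact worst-case error in dimension $m$ as an error of polynomial approximation. For the ratio of tail probabilities with and without the intervention, a number in $[0,1]$, the best rule based on pairs has error $0$ when $\alpha=2$ and error $3^{-3/2}\approx0.19$ when $\alpha=3$. These are the two indices used in the simulations of \citet{krali}. The choice $\alpha=2$ is therefore a substantive assumption for both tasks, and transforming the margins does not secure it.

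That low-dimensional margins do not determine an angular measure is familiar. The closest quantitative work in extremes known to us is that of \citet{YSC}, who bound the tail of a portfolio given some extremal coefficients. Our proof of Theorem~\ref{thm:minimax} borrows symmetrisation over subsets from the study of approximate inclusion--exclusion \citep{LN}, and the duality between moment matching and polynomial approximation from functional estimation \citep{LNS,CL}. These tools give a lower bound in terms of polynomials of degree $m$. The sharp degree $m-1$ comes from an additional step, in which hidden shocks of two different sizes are played against each other. This is possible exactly when $\alpha\ne m$, and a related argument explains the exception $\alpha=r$ in Theorem~\ref{thm:cause}. We are not aware of earlier lower bounds on the dimension for either task.

Section~\ref{sec:model} describes the model and its interventions, and Section~\ref{sec:rv} its angular measures. Section~\ref{sec:learn} treats hidden common causes and Section~\ref{sec:int} treats interventions. Appendix~\ref{app:null} explains how we construct indistinguishable models, and Appendices~\ref{app:learn} and~\ref{app:int} contain the proofs.

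\section{Graphs and linear structural equation models}\label{sec:model}

\subsection{Vocabulary and notation}

Let \eqref{lsem} hold on a DAG with nodes $V\cup L$, where $V=\{1,\dots,d\}$ is observed and the finite set $L$ is hidden. There is an edge $j\to i$ when $b_{ij}>0$, and the weight of a directed path is the product of its edge weights. We call a path \emph{hidden} if all its interior nodes lie in $L$; this includes single edges. A set $K\subseteq V$ with $|K|\ge2$ has a \emph{hidden common cause} if some node of $L$ has a hidden path to every node of $K$. The pairs with this property are the bidirected edges of the latent projection \citep{pearl}, and the larger sets are the hyperedges of \citet{evans}.

We write $\bs e_j$ for the unit vectors of $\R^d$, $\bs x_S$ for a subvector, $\|\cdot\|$ for the Euclidean norm and $\delta_{\bs x}$ for a point mass.

\subsection{Solution for the observed nodes}

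For distinct $i,j\in V$ let $c_{ij}$ be the total weight of the hidden paths from $j$ to $i$, and let $c_{ii}=0$. We call $C=(c_{ij})$ the matrix of \emph{direct effects}. Parents always refer to its graph, so that $\pa(i)=\{j\in V:c_{ij}>0\}$ and $\Pa(i)=\pa(i)\cup\{i\}$. Eliminating the hidden variables from \eqref{lsem} gives, for $\bs X=(X_1,\dots,X_d)$,
\begin{equation}\label{reduced}
\bs X=C\bs X+\sum_{k\in V\cup L}\bs u_kZ_k=\sum_{k\in V\cup L}\bs a_kZ_k,\qquad \bs a_k=T\bs u_k,\quad T=(I-C)^{-1}.
\end{equation}
Here $\bs u_k=s_k\bs e_k$ for $k\in V$. For $k\in L$, the entry $u_{ik}$ is $s_k$ times the total weight of the hidden paths from $k$ to $i$. The \emph{total effect} $T_{ij}\ge0$ sums the weights of the paths from $j$ to $i$ in the graph of $C$, with $T_{ii}=1$. Define
\[
\ell_i(\bs x)=x_i-\sum_{j\in\pa(i)}c_{ij}x_j,\qquad \cX=\{\bs x\in\R^d:\ell_i(\bs x)\ge0\text{ for all }i\in V\}.
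\]
The cone $\cX=T\R_+^d\subseteq\R^d_+$ contains $\bs X$ and every column $\bs a_k$. As $\ell_i(\bs a_k)=u_{ik}$, a set $K$ has a hidden common cause if and only if $\prod_{i\in K}\ell_i(\bs a_k)>0$ for some $k$.

\subsection{Interventions}

For $J\subset V$ let $\bs X^J$ be the observed vector when the equations of the nodes $j\in J$ are replaced by $X_j=0$, with the innovations unchanged. Then $\bs X^J=G\bs X$, where $\bs z=G\bs x$ solves $\bs z_J=\bs 0$ and $\ell_i(\bs z)=\ell_i(\bs x)$ for $i\notin J$. Solving recursively for $\bs x-\bs z$ gives
\begin{equation}\label{G}
(G\bs x)_i=x_i-\sum_{j\in J}\beta_{ij}x_j,\qquad i\notin J,
\end{equation}
where $\beta_{ij}\ge0$ sums the weights of the paths from $j$ to $i$ that contain no other node of $J$. For $\bs x\in\cX$ and $i\notin J$ we have $0\le\ell_i(\bs x)\le(G\bs x)_i\le x_i$.

\section{Multivariate regular variation}\label{sec:rv}

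From now on, a \emph{model} is an LSEM+ with the following properties.

\medskip\noindent\textbf{Assumptions A:}
\begin{enumerate}
\item[(A1)] The innovations are independent and non-negative, and $z^\alpha\PP(Z_k>z)\to1$ as $z\to\infty$ for all $k\in V\cup L$.
\item[(A2)] The index $\alpha>0$ is fixed and known. The number and position of the hidden nodes are unknown.
\end{enumerate}

For $S\subseteq V$ the vector $\bs X_S$ is then regularly varying in the sense of \citet[Theorem~6.1]{resnick}, with normalising sequence $n^{1/\alpha}$. Its angular measure is
\[
H_S=\sum_{k:\,\bs a_{k,S}\ne\bs 0}\|\bs a_{k,S}\|^\alpha\,\delta_{\bs a_{k,S}/\|\bs a_{k,S}\|};
\]
see \citet[Proposition~5]{krali}. We call $g:\R_+^d\to\R$ \emph{homogeneous} if $g(c\bs x)=c^\alpha g(\bs x)$ for all $c>0$, and we put $H(g)=\sum_kg(\bs a_k)$. If $g$ depends only on $\bs x_S$, then $H(g)=\int g\,\mathrm dH_S$. No continuity is needed, because $H_S$ is discrete.

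The scaling $\sigma_Y$ of a random variable $Y$ is given by $\sigma_Y^\alpha=\lim_{z\to\infty}z^\alpha\PP(Y>z)$. Thus $X_i$ has $\sigma_i^\alpha=\sum_ka_{ik}^\alpha$, and $Y=\max_{i\in S}w_iX_i$, with $w_i\ge0$, has $\sigma_Y^\alpha=\sum_k\max_{i\in S}(w_ia_{ik})^\alpha$.

\begin{definition}
A feature of the model is \emph{determined in dimension $m$} if it is the same in any two models on $V$ whose measures $H_S$ agree for all $|S|\le m$. It is \emph{determined in dimension $m$ at $C$} if this holds among the models with direct effects $C$. A function is \emph{$m$-local} if it is a finite sum of homogeneous functions, each depending on at most $m$ coordinates.
\end{definition}

Clearly $H(g)$ is determined in dimension $m$ when $g$ is $m$-local. Our starting point is the minimal ratio argument of \citet{GKL} and \citet{routh}, which is unaffected by hidden nodes.

\begin{proposition}\label{prop:C}
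For $i\ne j$, the total effect $T_{ij}$ is the smallest value of $\omega_i/\omega_j$ over the atoms $\bs\omega$ of $H_{\{i,j\}}$ with $\omega_j>0$. Hence $C=I-T^{-1}$ is determined in dimension two.
\end{proposition}

For $m\ge2$ we may therefore treat $C$, the forms $\ell_i$ and the matrix $G$ as known. None of the lower bounds below is due to uncertainty about the causal order or the direct effects.

\begin{remark}
If the margins are rescaled to unit scalings, or transformed to the Fr\'echet(2) scale, then the new angular measure on $S$ is a function of $H_S$. Models that agree in dimension $m$ still do so afterwards. The index $\alpha$ in our results is the one on the scale where \eqref{lsem} is linear.
\end{remark}

\section{Structure learning}\label{sec:learn}

\subsection{Identification of hidden common causes}

Given $K\subseteq V$, we say that a node is \emph{private} to $i\in K$ if it belongs to $\Pa(i)$ but to no $\Pa(i')$ with $i'\in K\setminus\{i\}$. The node $i$ may be private to itself.

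\begin{theorem}\label{thm:cause}
Let Assumptions A hold, let $K\subseteq V$ have $r\ge2$ elements, and put
\[
m_r=\begin{cases}r,&\alpha=r,\\ r+1,&\alpha\ne r.\end{cases}
\]
\begin{enumerate}
\item[(i)] Whether $K$ has a hidden common cause is determined in dimension $m_r$.
\item[(ii)] It is not determined in dimension $m_r-1$ at any $C$ for which each node of $K$ has at least two parents and at least two private nodes.
\end{enumerate}
In particular, the latent projection is always determined in dimension three. For $d\ge6$ it is determined in dimension two if and only if $\alpha=2$.
\end{theorem}

The exception has a simple explanation. In the setting of (ii), a statistic built from $r$-variate margins that ignores all shocks other than common causes of $K$ must, locally, be additive in each of the $r$ loadings $u_{ik}$. Doubling a shock then multiplies its contribution by $2^r$, whereas homogeneity requires the factor $2^\alpha$.

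For $\alpha=r=2$ the statistic is an off-diagonal entry of $(I-C)\Sigma(I-C)^\top$, where $\Sigma$ contains the dependence measures $\sigma^2_{ij}=\sum_ka_{ik}a_{jk}$ of \citet{LR} and \citet{CT}. This is the tail analogue of a residual covariance. The next example shows that it has no substitute among bivariate tail statistics when $\alpha>2$.

\begin{example}\label{ex:six}
Let $\alpha>2$ and $d=6$, with $c_{12}=c_{13}=c_{45}=c_{46}=1$ and no other direct effects. Nodes $1$ and $4$ are the confluences of two separate rivers. Each entry $(\bs x,w)$ below describes a hidden source node with column $\bs a_k=w^{1/\alpha}\bs x$.
\begin{center}
\begin{tabular}{cc@{\qquad\qquad}cc}
\toprule
\multicolumn{2}{c@{\qquad\qquad}}{First model}&\multicolumn{2}{c}{Second model}\\
$\bs x$&$w$&$\bs x$&$w$\\
\midrule
$(1,0,0,1,0,0)$&$2^\alpha-4$&$(2,1,1,2,0,0)$&$1$\\
$(1,1,0,2,0,0)$&$1$&$(1,0,0,2,1,1)$&$2$\\
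$(1,0,1,2,0,0)$&$1$\\
$(2,1,1,0,0,0)$&$1$\\
$(1,0,0,1,1,0)$&$2$\\
$(1,0,0,1,0,1)$&$2$\\
$(0,0,0,2,1,1)$&$2$\\
\bottomrule
\end{tabular}
\end{center}
Take $s_1=\dots=s_6=1$ in the first model, and $(s_1^\alpha,\dots,s_6^\alpha)=(2^\alpha-1,2,2,2^{\alpha+1}-3,3,3)$ in the second. All bivariate angular measures agree. For instance, on $\{1,4\}$ both models give weight $2$ to the vector $(1,2)$ and weight $2^\alpha$ to $(1,1)$, since weight $1$ on $(2,2)$ is equivalent to weight $2^\alpha$ on $(1,1)$. The first hidden node of the first model is a common cause of $1$ and $4$. The second model has none, as $\ell_1\ell_4$ vanishes on both of its hidden columns.
\end{example}

\subsection{River networks}

For networks shaped like trees we can say exactly where pairs suffice.

\begin{corollary}\label{cor:tree}
Let $\alpha>1$ and $\alpha\ne2$, and suppose that the graph of $C$ has no cycle even when directions are ignored. Whether $\{i,j\}$ has a hidden common cause is determined in dimension two at $C$ if and only if $i$ or $j$ has at most one parent.
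\end{corollary}

\begin{remark}
These limits concern methods based on extremes. If $\alpha>2$ and the linear model also holds in the bulk, then the ordinary covariance of $\ell_i(\bs X)$ and $\ell_j(\bs X)$ detects a hidden common cause from bivariate distributions. In the next section, by contrast, the bulk does not help.
\end{remark}

\section{Scalings after an intervention}\label{sec:int}

\subsection{Exact identification}

For a node $i\notin J$, the effect of the intervention on its extremes is summarised by the risk ratio
\[
\varrho=\lim_{z\to\infty}\frac{\PP(X_i^J>z)}{\PP(X_i>z)}=\sigma_i^{-\alpha}\sum_k(G\bs a_k)_i^\alpha\in[0,1].
\]
Thus $1-\varrho$ is the fraction of extreme events at $i$ that the intervention prevents. It corresponds to the fraction of attributable risk in event attribution; see \citet{KN}.

\begin{theorem}\label{thm:exact}
Let Assumptions A hold and let $m\ge2$. Fix $C$, $J$ and $i\notin J$, and let $q$ be the number of nodes $j\in J$ with $\beta_{ij}>0$. Then $\varrho$ is determined in dimension $m$ at $C$ if and only if $q<m$ or $\alpha\in\{1,\dots,m\}$.
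\end{theorem}

\begin{example}\label{ex:three}
Let $d=3$, $c_{12}=c_{13}=1$, $c_{23}=c_{32}=0$ and $s_1=s_2=s_3=1$, and let all innovations have the same distribution. Consider the two models whose hidden columns are
\[
\begin{pmatrix}2&2&3&3\\1&0&1&0\\1&0&0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}2&2&3&3\\1&0&1&0\\0&1&1&0\end{pmatrix}.
\]
After deleting any one row, these matrices have the same columns up to order, so all bivariate distributions agree. For $i=1$ and $J=\{2,3\}$ the risk ratios are
\[
\frac{1+3\cdot2^\alpha}{3+2\cdot2^\alpha+2\cdot3^\alpha}\qquad\text{and}\qquad\frac{4+3^\alpha}{3+2\cdot2^\alpha+2\cdot3^\alpha}.
\]
They coincide for $\alpha\in\{1,2\}$, and equal $25/73$ and $31/73$ for $\alpha=3$.
\end{example}

\subsection{The minimax error}

We now find how large such discrepancies can be. It costs nothing to treat several target nodes and general summaries. Let $K\subseteq V\setminus J$ have $r\ge1$ elements, and write $M(\bs x)=\max_{i\in K}x_i$ and $M_K=M(\bs X)$. For a continuous function $f$ on $[0,1]^r$, regular variation gives
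\begin{equation}\label{theta}
\theta_f:=\lim_{z\to\infty}\mathbb E\left[f\left(\frac{\bs X^J_K}{M_K}\right)\,\Big|\,M_K>z\right]
=\frac{\sum_kM(\bs a_k)^\alpha f\big((G\bs a_k)_K/M(\bs a_k)\big)}{\sum_kM(\bs a_k)^\alpha},
\end{equation}
where terms with $M(\bs a_k)=0$ are omitted. The risk ratio is the case $r=1$ and $f(t)=t^\alpha$. Define the minimax error
\[
R_m(f)=\inf_\Phi\,\sup\,\Big|\Phi\big(J,K,(H_S)_{|S|\le m}\big)-\theta_f\Big|.
\]
The infimum is over all real-valued rules $\Phi$. The supremum is over all models of index $\alpha$, with any finite numbers of observed and hidden nodes, and over all disjoint $J,K$ with $|K|=r$. Finally, let
\[
E_n(f)=\min_{p}\max_{\bs t\in[0,1]^r}|f(\bs t)-p(\bs t)|,\qquad
m^*=\begin{cases}m,&\alpha=m,\\m-1,&\alpha\ne m,\end{cases}
\]
where $p$ ranges over the polynomials of total degree at most $n$.

\begin{theorem}\label{thm:minimax}
Let Assumptions A hold, let $m\ge2$, and let $f$ be continuous on $[0,1]^r$.
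\begin{enumerate}
\item[(i)] If $r=1$, then $R_m(f)=E_{m^*}(f)$.
\item[(ii)] For every $r$ we have $R_m(f)\ge E_{m^*}(f)$, and $R_m(f)\le E_{m-r}(f)$ if $m\ge r$.
\item[(iii)] The lower bounds remain valid if $\Phi$ is given the entire distribution of $\bs X_S$ for every $|S|\le m$.
\end{enumerate}
\end{theorem}

In the models used for the lower bound, each target has many tributaries, and each hidden node may be viewed as a storm that covers some of them. The effect of regulating the tributaries depends on the distribution of the number that a storm covers, but margins of low dimension reveal only a few moments of this distribution. By (iii), the same bound applies at every sample size if the data consist of independent records of at most $m$ stations each.

\begin{corollary}\label{cor:rates}
Let Assumptions A hold and let $m\ge2$.
\begin{enumerate}
\item[(i)] The minimax error for $\varrho$ is zero if and only if $\alpha\in\{1,\dots,m\}$. For $m=2$ and $\alpha\notin\{1,2\}$ it equals
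\[
\tfrac12\,|\alpha-1|\,\alpha^{-\alpha/(\alpha-1)}.
\]
\item[(ii)] For fixed non-integer $\alpha$ it is asymptotic to $B_{2\alpha}(2m)^{-2\alpha}$ as $m\to\infty$, where $B_{2\alpha}>0$ is Bernstein's constant, defined in \eqref{bernstein}.
\item[(iii)] For fixed $r\ge2$ and $\alpha>0$, the minimax error for
\[
\lim_{z\to\infty}\PP\Big(\max_{i\in K}X_i^J>z\Big)\Big/\PP(M_K>z)
\]
is of exact order $m^{-\min(1,2\alpha)}$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

Part (iii) has no exceptional index, so even for $\alpha=2$ no fixed dimension gives the scalings of maxima after an intervention. We can in fact list all the integrals of the new angular measure that a fixed dimension does give.

\begin{corollary}\label{cor:poly}
Let $m\ge2$, and let $g\not\equiv0$ be continuous and homogeneous on $\R_+^r$. The integral of $g$ against the angular measure of $\bs X_K^J$ is determined in dimension $m$, for all $V$, $J$ and $K$ with $|K|=r$, if and only if $\alpha\in\{1,\dots,m\}$ and $g$ is a polynomial.
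\end{corollary}

For $\alpha=2$ these integrals are exactly the linear combinations of the measures $\sigma_{ij}^2$, $i,j\in K$, of Definition~1 in \citet{krali}, evaluated for $\bs X^J$.

The error in Corollary~\ref{cor:rates} jumps at $\alpha=m$; for pairs it jumps from $0$ to $1/8$. The jump arises because $J$ may be arbitrarily large. The next result describes the transition when its size is bounded.

\begin{proposition}\label{prop:window}
Let $m\ge2$, $|\alpha-m|\le1/2$ and $q\ge2m$. If only sets $J$ with at most $q$ nodes are allowed, then the minimax error for $\varrho$ lies between two positive multiples of
\[
\min\{1,\,|\alpha-m|\log q\}.
\]
The multiples depend only on $m$.
\end{proposition}

\subsection{Models without hidden nodes}

If $L$ is known to be empty, as in \citet{krali}, then exact bivariate angular measures determine all the coefficients. Indeed, Proposition~\ref{prop:C} gives $T$, and the triangular system $\sigma_i^\alpha=\sum_jT_{ij}^\alpha s_j^\alpha$ gives the $s_j$. However, the lower bound returns as soon as the scalings carry a fixed positive error, because many weak observed sources can imitate a hidden one.

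\begin{proposition}\label{prop:observed}
Let $m\ge2$ and $\varepsilon>0$, and let $f$ be continuous on $[0,1]^r$. There exist two models without hidden nodes, having the same nodes, the same scalings $\sigma_i$ and a common causal order, and there exist sets $J,K$, such that
\begin{enumerate}
\item[(i)] for all $|S|\le m$ and $\bs w\in[0,1]^S$, the two values of $\sigma_Y^\alpha$ for $Y=\max_{i\in S}w_iX_i/\sigma_i$ differ by at most $\varepsilon$; and
\item[(ii)] the two values of $\theta_f$ differ by at least $2E_{m^*}(f)-\varepsilon$.
\end{enumerate}
\end{proposition}

The number of nodes here depends on $\varepsilon$. Thus no accuracy for these scalings that is fixed independently of $d$ can guarantee an error below $E_{m^*}(f)$, even if the causal order is known.

\section{Conclusion}

Under Assumptions A, the dimension of the angular measure can be reduced to two for the direct effects and to three for the latent projection. A further reduction of the latter, valid in all graphs, is possible only when $\alpha=2$. For the risk ratio of an intervention, a fixed dimension suffices in all graphs only when $\alpha$ is an integer, and Theorem~\ref{thm:minimax} gives the exact price of using too small a dimension.

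These are worst-case results at the population level. The indistinguishable models rely on coincidences among their loadings, and those of Theorem~\ref{thm:minimax} have many hidden nodes, so assumptions on the hidden structure may allow better guarantees. We have not studied the sampling error of the rules that attain our bounds. It also remains to extend Corollary~\ref{cor:tree} to nodes that share several parents, and to close the gap in Theorem~\ref{thm:minimax}(ii) for several targets.

\appendix

\section{Indistinguishable models}\label{app:null}

Fix $C$, and hence the cone $\cX$. All measures on $\cX$ below have finite support. We call a signed measure $\mu$ on $\cX$ \emph{$m$-null} if $\int g\,\mathrm d\mu=0$ for every $m$-local $g$. We call it \emph{strongly $m$-null} if its image under $\bs x\mapsto\bs x_S$ vanishes for all $|S|\le m$. Both classes are vector spaces, and the second is contained in the first.

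We use two kinds of null measure. First, by homogeneity,
\begin{equation}\label{scale}
\delta_{2\bs x}-2^\alpha\delta_{\bs x},\qquad\bs x\in\cX,
\end{equation}
is $m$-null for every $m$. Second, let $\bs v_1,\dots,\bs v_{m+1}$ have pairwise disjoint supports. The \emph{box} with corner $\bs x$ and these edges is
\begin{equation}\label{box}
\sum_{A\subseteq\{1,\dots,m+1\}}(-1)^{|A|}\,\delta_{\bs x+\sum_{n\in A}\bs v_n}.
\end{equation}
If all its points lie in $\cX$, then it is strongly $m$-null. Indeed, any $S$ with $|S|\le m$ misses the support of some $\bs v_n$, and the terms with and without $\bs v_n$ then cancel. This is the standard example of a null design \citep{FP}.

\begin{lemma}\label{lem:real}
For every non-negative measure $\nu$ on $\cX$ and every $s>0$ there is a model $\mathcal M(\nu,s)$ with direct effects $C$ and the following properties.
\begin{enumerate}
\item[(i)] Its hidden nodes are sources, with columns $\nu\{\bs x\}^{1/\alpha}\bs x$ for the non-zero atoms $\bs x$ of $\nu$. For homogeneous $g$,
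\[
H(g)=\int g\,\mathrm d\nu+s^\alpha\sum_{j\in V}g(T\bs e_j).
\]
\item[(ii)] If $\nu-\nu'$ is $m$-null, then $\mathcal M(\nu,s)$ and $\mathcal M(\nu',s)$ have the same $H_S$ for $|S|\le m$. If it is strongly $m$-null, then they give $\bs X_S$ the same distribution for $|S|\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ and $Z_1,\dots,Z_d$ be Pareto variables with survival function $z^{-\alpha}$ for $z\ge1$. For each non-zero atom $\bs x$, let $Y_{\bs x}$ be the sum of a Poisson number, of mean $\nu\{\bs x\}$, of independent copies of $\xi$. Take all these variables independent. The tail formula for compound Poisson sums with subexponential summands \citep[Theorem~1.3.9]{EKM} gives $\PP(Y_{\bs x}>z)\sim\nu\{\bs x\}z^{-\alpha}$, so $\nu\{\bs x\}^{-1/\alpha}Y_{\bs x}$ satisfies (A1). Make this variable a hidden source, with an edge of weight $\nu\{\bs x\}^{1/\alpha}\ell_i(\bs x)$ to each $i$ such that $\ell_i(\bs x)>0$. Use $C$ for the edges within $V$ and put $s_j=s$ for $j\in V$. Then
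\[
\bs X=\sum_{\bs x}\bs xY_{\bs x}+s\sum_{j\in V}T\bs e_jZ_j,
\]
which gives (i).

The mass of $H_S$ at $\bs\omega$ is $H(g)$ for $g(\bs x)=\|\bs x_S\|^\alpha\mathbf 1\{\bs x_S=\|\bs x_S\|\bs\omega\}$. This proves the first claim of (ii). For $\bs w\in\R_+^S$, the Laplace transform of $\sum_{\bs x}\bs x_SY_{\bs x}$ is
\[
\exp\Big\{-\int\big(1-\mathbb E\,e^{-\xi\,\bs w^\top\bs x_S}\big)\,\nu(\mathrm d\bs x)\Big\}.
\]
It depends only on the image of $\nu$ under $\bs x\mapsto\bs x_S$, which proves the second claim.
\end{proof}

\section{Proofs for Sections \ref{sec:rv} and \ref{sec:learn}}\label{app:learn}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:C}}]
The product $T_{ij}T_{jk}$ is the total weight of those paths from $k$ to $i$ that contain $j$. Hence $T_{ik}\ge T_{ij}T_{jk}$, as in \citet[Corollary~1]{krali}. It follows that $x_i\ge T_{ij}x_j$ on $\cX=T\R_+^d$. Equality holds for the column $\bs a_j=s_jT\bs e_j$, whose $j$-th entry is positive.
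\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cause}}]
(i) By Proposition~\ref{prop:C} we may fix $C$. Choose $j\in K$ and let
\[
g(\bs x)=x_j^{\alpha-r}\prod_{i\in K}\ell_i(\bs x)\quad\text{if }x_j>0,\qquad g(\bs x)=0\quad\text{if }x_j=0.
\]
Expanding the product shows that $g$ is $(r+1)$-local. If $\alpha=r$, we take instead $g=\prod_{i\in K}\ell_i$, which is $r$-local. On $\cX$ we have $x_j\ge\ell_j(\bs x)\ge0$. In both cases, therefore, $g\ge0$ on $\cX$, with strict inequality exactly where $\prod_{i\in K}\ell_i>0$. Thus $K$ has a hidden common cause if and only if $H(g)>0$.

(ii) Write $\ell_K=(\ell_i)_{i\in K}$ and $F=\{\bs x\in\cX:\prod_{i\in K}\ell_i(\bs x)=0\}$. It suffices to find an $(m_r-1)$-null measure with exactly one atom outside $F$. Lemma~\ref{lem:real}, applied to its positive and negative parts, then gives two models that agree in dimension $m_r-1$, and $K$ has a hidden common cause in exactly one of them.

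For each $i\in K$ fix two distinct private nodes $p_i$ and $p_i'$. Note that $\ell_i(\bs e_p)\ne0$ if and only if $p\in\Pa(i)$, and put
\[
\bs v_i=\bs e_{p_i}/\ell_i(\bs e_{p_i}),\qquad \bs v_i'=\bs e_{p_i'}/\ell_i(\bs e_{p_i'}).
\]
These $2r$ vectors have disjoint supports. Adding $t\bs v_i$ or $t\bs v_i'$ to a point increases $\ell_i$ by $t$ and leaves the other components of $\ell_K$ unchanged.

Let $\bs x^0=T\sum_{k\in V\setminus K}\bs e_k$, so that $\ell_K(\bs x^0)=\bs 0$ and $\ell_k(\bs x^0)=1$ for $k\notin K$. Let $B_\gamma$ be the convex set of points at distance less than $\gamma$ from the segment $[\bs x^0,2\bs x^0]$. Choose $\gamma>0$ such that $\ell_k>0$ on $B_{3\gamma}$ for all $k\notin K$. A point of $B_{3\gamma}$ then lies in $\cX$ as soon as $\ell_K\ge\bs 0$ there. Finally, choose $\tau>0$ such that $2r\tau\max(\|\bs v_i\|,\|\bs v_i'\|)<\gamma$ for all $i\in K$.

The box with corner $\bs x^0$ and edges $\tau\bs v_i$, $i\in K$, lies in $\cX$. It is $(r-1)$-null and has exactly one atom outside $F$. This settles the case $\alpha=r$.

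Suppose now that $\alpha\ne r$. Write $\mu\equiv\mu'$ if $\mu-\mu'$ is the sum of an $r$-null measure and a signed measure supported on $F$. We need a point $\bs x\in\cX\setminus F$ with $\delta_{\bs x}\equiv0$, and we find it in three steps.

\emph{Step 1.} Let $W=\{\bs w\in\R^d:\ell_K(\bs w)=\bs 0\}$. Call $\bs w\in W$ \emph{simple} if, for every $i\in K$, it vanishes at $p_i$ or at $p_i'$. We claim that the simple vectors span $W$.

The vectors $\bs w^{(k)}=\bs e_k-\sum_{i\in K}\ell_i(\bs e_k)\bs v_i$, $k\in V$, lie in $W$, and they span it because $\bs x=\sum_kx_k\bs w^{(k)}$ for $\bs x\in W$. If $k$ is none of the $p_i'$, then $\bs w^{(k)}$ vanishes at all of them and is simple. If $k=p_i'$, then $\bs w^{(k)}$ is a multiple of $\bs v_i-\bs v_i'$. As $i$ has at least two parents, there is a node $n\in\Pa(i)\setminus\{p_i,p_i'\}$, and it is not private to any other node of $K$. Both $\bs w^{(n)}$ and $\bs w^{(n)}+\ell_i(\bs e_n)(\bs v_i-\bs v_i')$ are simple: the latter vanishes at $p_i$ and at $p'_{j}$ for $j\in K\setminus\{i\}$. Since $\ell_i(\bs e_n)\ne0$, their span contains $\bs v_i-\bs v_i'$, and the claim follows.

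\emph{Step 2.} We claim that
\begin{equation}\label{move}
\delta_{\bs x}\equiv\delta_{\bs x'}\quad\text{if }\bs x,\bs x'\in B_\gamma\text{ and }\ell_K(\bs x)=\ell_K(\bs x')=\bs t\in(0,2\tau]^K.
\end{equation}
First let $\bs w$ be simple, with $\bs z,\bs z+\bs w\in B_{2\gamma}$ and $\ell_K(\bs z)=\bs t$. For each $i\in K$ choose $\tilde{\bs v}_i\in\{\bs v_i,\bs v_i'\}$ with support disjoint from that of $\bs w$. Consider the box with corner $\bs z$ and the $r+1$ edges $\bs w$ and $-t_i\tilde{\bs v}_i$, $i\in K$. Its points lie in $B_{3\gamma}$ and have $\ell_i\in\{0,t_i\}$ for $i\in K$, so they lie in $\cX$. All of them except $\bs z$ and $\bs z+\bs w$ lie in $F$. Hence $\delta_{\bs z}\equiv\delta_{\bs z+\bs w}$.

By Step 1, $\bs x'-\bs x$ is a sum of simple vectors $\bs w_1,\dots,\bs w_n$. Travel from $\bs x$ to $\bs x'$ by taking the steps $\bs w_1/N,\dots,\bs w_n/N$ in turn, $N$ times over. This path stays within $\sum_k\|\bs w_k\|/N$ of $[\bs x,\bs x']\subset B_\gamma$, and so within $B_{2\gamma}$ for large $N$. The preceding paragraph applies to each step, which proves \eqref{move}.

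\emph{Step 3.} For $\bs t\in(0,2\tau]^K$ let $\bs x(\bs t)=\bs x^0+\sum_{i\in K}t_i\bs v_i\in B_\gamma$. Suppose that $t_i=\tau$, and let $\bs t'$ be $\bs t$ with its $i$-th entry doubled. Consider the box with corner $\bs x^0$ and the $r+1$ edges $\tau\bs v_i$, $\tau\bs v_i'$ and $t_j\bs v_j$, $j\in K\setminus\{i\}$. It lies in $B_\gamma\cap\cX$ and has three atoms outside $F$. Two have $\ell_K=\bs t$ and the same sign, and the third has $\ell_K=\bs t'$ and the opposite sign. By \eqref{move}, therefore, $\delta_{\bs x(\bs t')}\equiv2\delta_{\bs x(\bs t)}$.

Put $\bs x=\bs x(\tau,\dots,\tau)\in\cX\setminus F$. Doubling the $r$ entries in turn gives $\delta_{\bs x(2\tau,\dots,2\tau)}\equiv2^r\delta_{\bs x}$. The point $2\bs x=2\bs x^0+2\tau\sum_i\bs v_i$ also lies in $B_\gamma$ and has $\ell_K=(2\tau,\dots,2\tau)$. Hence \eqref{scale} and \eqref{move} yield
\[
2^\alpha\delta_{\bs x}\equiv\delta_{2\bs x}\equiv2^r\delta_{\bs x}.
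\]
As $\alpha\ne r$, we obtain $\delta_{\bs x}\equiv0$, proving (ii).

The final statement follows from Proposition~\ref{prop:C} and the case $r=2$. For (ii) use the matrix $C$ of Example~\ref{ex:six}, with isolated nodes added if $d>6$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:tree}}]
($\Leftarrow$) Suppose that $\pa(j)=\{p\}$, and let
\[
g(\bs x)=\ell_i(\bs x)\big\{x_j^{\alpha-1}-(c_{jp}x_p)^{\alpha-1}\big\}.
\]
If $j$ has no parent, omit the last term in braces. This function is $2$-local. Since $\alpha>1$, the factor in braces has the sign of $\ell_j(\bs x)$. Thus $H(g)>0$ if and only if $\{i,j\}$ has a hidden common cause.

($\Rightarrow$) Two common elements of $\Pa(i)$ and $\Pa(j)$ would create an undirected cycle of length three or four, so there is at most one. If both nodes have at least two parents, then each has at least two private nodes, and Theorem~\ref{thm:cause}(ii) applies.
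\end{proof}

\section{Proofs for Section \ref{sec:int}}\label{app:int}

\subsection{Exact identification}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
($\Leftarrow$) If $q<m$, then $g(\bs x)=|(G\bs x)_i|^\alpha$ depends on at most $m$ coordinates, by \eqref{G}. If $\alpha\in\{1,\dots,m\}$, then $g(\bs x)=(G\bs x)_i^\alpha$ is a sum of monomials of degree $\alpha\le m$. In either case $g$ is $m$-local and $\varrho=H(g)/\sigma_i^\alpha$.

($\Rightarrow$) Let $q\ge m$ and $\alpha\notin\{1,\dots,m\}$, and choose distinct $j_1,\dots,j_m\in J$ with $\beta_{ij_n}>0$. Let $\mu$ be the box with corner $T(1,\dots,1)^\top$ and edges $\tau\bs e_i,\tau\bs e_{j_1},\dots,\tau\bs e_{j_m}$. For small $\tau>0$ all the $\ell_k$ are positive on the convex hull of its points, and hence so is $(G\bs x)_i$. Up to sign, $\int(G\bs x)_i^\alpha\,\mu(\mathrm d\bs x)$ is the integral over this solid box of
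\[
\frac{\partial^{m+1}(G\bs x)_i^\alpha}{\partial x_i\,\partial x_{j_1}\cdots\partial x_{j_m}}
=\alpha(\alpha-1)\cdots(\alpha-m)\,(G\bs x)_i^{\alpha-m-1}\prod_{n=1}^m(-\beta_{ij_n}),
\]
which has a constant non-zero sign. By Lemma~\ref{lem:real}, the positive and negative parts of $\mu$ give models that agree in dimension $m$, and so have the same $\sigma_i$, but have different risk ratios.
\end{proof}

\subsection{The minimax error}

Let $\Gamma_N=\{0,1/N,\dots,1\}^r$. The next lemma turns a measure on this grid with vanishing moments into a pair of models.

\begin{lemma}\label{lem:storm}
Let $m\ge2$, $N\ge1$ and $\lambda\ge2$ be integers. Let $\eta$ be a signed measure on $\Gamma_N$ of total variation one that annihilates the polynomials of total degree at most $m^*$. There exist $V$, $C$, $J$ and $K$ with $|J|=r\lambda N$, and non-zero non-negative measures $\nu^+,\nu^-$ on $\cX\setminus\{\bs 0\}$, such that $\nu^+-\nu^-$ is strongly $m$-null and the following holds. The models $\mathcal M(\nu^\pm,s)$ give $M_K$ the same scaling, and their values $\theta_f^\pm$ of \eqref{theta} satisfy
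\[
\lim_{s\to0}(\theta_f^+-\theta_f^-)=2\phi\int f\,\mathrm d\eta,\qquad
\phi=\begin{cases}1,&\alpha=m,\\ \tanh\big(\tfrac12|\alpha-m|\log\lambda\big),&\alpha\ne m.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $K=\{1,\dots,r\}$, let $J$ be a disjoint union of sets $J_1,\dots,J_r$ of size $q=\lambda N$, and let $V=K\cup J$. Put $c_{ij}=1$ for $i\in K$ and $j\in J_i$, and let all other direct effects vanish.

For $y\in\{N,\lambda N\}$ and $\bs t\in\Gamma_N$, the numbers $z_i=y(1-t_i)$ are integers between $0$ and $q$. Let $\pi_{y,\bs t}$ be the uniform probability measure on the vectors $\bs x$ such that, for each $i\in K$, we have $x_i=y$ and $\bs x_{J_i}$ consists of $z_i$ ones and $q-z_i$ zeros. These vectors lie in $\cX\setminus\{\bs 0\}$ and satisfy
\begin{equation}\label{onpi}
M(\bs x)=y,\qquad(G\bs x)_K=y\,\bs t.
\end{equation}
Put $\mu_y=\int\pi_{y,\bs t}\,\eta(\mathrm d\bs t)$.

We first compute the margins of $\mu_y$. Let $S\subseteq J$ contain $n_i$ nodes of $J_i$, and consider a pattern in $\{0,1\}^S$ with $k_i$ ones in $J_i$. Its probability under $\pi_{y,\bs t}$ is
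\[
Q(\bs z)=\prod_{i\in K}\frac{(z_i)_{k_i}\,(q-z_i)_{n_i-k_i}}{(q)_{n_i}},\qquad (z)_k=z(z-1)\cdots(z-k+1).
\]
The polynomial $Q$ has total degree at most $|S|$, and its coefficients do not depend on $y$. If $Q_n$ is its homogeneous part of degree $n$, then the mass of the pattern under $\mu_y$ is
\begin{equation}\label{pattern}
\sum_{n\le|S|}y^n\int Q_n(\bs 1-\bs t)\,\eta(\mathrm d\bs t).
\end{equation}
All terms with $n\le m^*$ vanish, so the margin of $\mu_y$ on $S\subseteq J$ is zero if $|S|\le m^*$. If $S\subseteq V$ meets $K$ and $|S|\le m$, then $|S\cap J|\le m-1\le m^*$, while $\bs x_K$ is constant on the support of $\mu_y$. Hence this margin is zero too.

The only remaining case is $\alpha\ne m$, $S\subseteq J$ and $|S|=m$. Only the term $n=m$ of \eqref{pattern} survives, so the margin of $y^{-m}\mu_y$ on $S$ is the same for both values of $y$.

Let $\eta^+$ and $\eta^-$ be the positive and negative parts of $\eta$. Each has mass $1/2$, because $\eta$ annihilates constants. Suppose that $\alpha\ne m$, and label $\{y,y'\}=\{N,\lambda N\}$ so that $A=y^{\alpha-m}$ exceeds $A'=(y')^{\alpha-m}$. Define
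\[
\nu^\pm=y^{-m}\int\pi_{y,\bs t}\,\eta^\pm(\mathrm d\bs t)+(y')^{-m}\int\pi_{y',\bs t}\,\eta^\mp(\mathrm d\bs t).
\]
Then $\nu^+-\nu^-=y^{-m}\mu_y-(y')^{-m}\mu_{y'}$ is strongly $m$-null. By \eqref{onpi}, Lemma~\ref{lem:real}(i) and $M(T\bs e_j)=1$, the denominator of \eqref{theta} equals $(A+A')/2+s^\alpha|V|$ in both models. The numerators differ by $(A-A')\int f\,\mathrm d\eta$. Since $A/A'=\lambda^{|\alpha-m|}$, we have $(A-A')/(A+A')=\phi$, and the claim follows.

If $\alpha=m$, take $\nu^\pm=N^{-m}\int\pi_{N,\bs t}\,\eta^\pm(\mathrm d\bs t)$. Their difference $N^{-m}\mu_N$ is strongly $m$-null, and the same calculation applies with $A=1$ and $A'=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
\emph{Upper bounds.} By \eqref{theta}, $\theta_f$ is the integral of $f$ against a probability measure on $[0,1]^r$. Hence $|\theta_f-\theta_p|\le\max|f-p|$, and it suffices to show that $\theta_p$ is determined in dimension $m$ for polynomials $p$ of the stated degree.

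The matrix $G$ is known by Proposition~\ref{prop:C}. Let $m\ge r$. The denominator of \eqref{theta} is $H(M^\alpha)$, and $M^\alpha$ is $r$-local. The numerator for $p$ is $H(g)$, where $g(\bs x)=M(\bs x)^\alpha p\big((G\bs x)_K/M(\bs x)\big)$ if $M(\bs x)>0$ and $g(\bs x)=0$ otherwise. If $p$ has degree at most $m-r$, then $g$ is a linear combination of the functions
\[
\mathbf 1\{M(\bs x)>0\}\,M(\bs x)^{\alpha-n}x_{j_1}\cdots x_{j_n},\qquad n\le m-r,
\]
and so is $m$-local. This gives $R_m(f)\le E_{m-r}(f)$, which is the upper bound in (i) when $\alpha\ne m$.

If $K=\{i\}$ and $\alpha=m$, we can also handle $p(t)=t^m$. On $\cX$ the function $g$ then equals the $m$-local polynomial $(G\bs x)_i^m$, because $(G\bs x)_i=0$ whenever $x_i=0$. Thus $R_m(f)\le E_m(f)$.

\emph{Lower bounds.} We may assume that $E_{m^*}(f)>0$. Let $D_N$ be the uniform distance on $\Gamma_N$ from $f$ to the polynomials of total degree at most $m^*$, attained by $p_N$. Let $N$ run through the powers of two. The grids are nested, so $D_N$ increases to a limit $D\le E_{m^*}(f)$. For $N\ge N_0\ge m^*$, the $p_N$ are bounded by $2\max|f|$ on $\Gamma_{N_0}$, and the maximum over this grid is a norm on our space of polynomials. A subsequence therefore converges to a polynomial $p$. It satisfies $|f-p|\le D$ on every grid, and hence on $[0,1]^r$ by continuity. So $D=E_{m^*}(f)$.

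If $D_N>0$, then the Hahn--Banach theorem in $\R^{\Gamma_N}$ gives a measure $\eta$ as in Lemma~\ref{lem:storm} with $\int f\,\mathrm d\eta=D_N$. Moreover, $\phi\to1$ as $\lambda\to\infty$. Given $\varepsilon>0$, choose $N$ large, then $\lambda$ large, and then $s$ small. Lemmas~\ref{lem:real} and~\ref{lem:storm} give two models with the same distributions and angular measures in dimension $m$, with the same scaling of $M_K$, and with
\begin{equation}\label{gap}
\theta_f^+-\theta_f^-\ge2E_{m^*}(f)-\varepsilon.
\end{equation}
Every rule, including those allowed in (iii), takes the same value on both. Its error is therefore at least $E_{m^*}(f)-\varepsilon/2$ on one of them.
\end{proof}

\subsection{Consequences}

We use two classical results. \citet{bern} proved that, if $a>0$ is not an even integer, then
\begin{equation}\label{bernstein}
B_a=\lim_{n\to\infty}n^a\min_{\deg p\le n}\,\max_{|v|\le1}\big||v|^a-p(v)\big|
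\end{equation}
exists and lies in $(0,\infty)$. We also use Jackson's theorem \citep[Ch.~7]{DL} in two forms. A twice continuously differentiable function on $[-1,1]$ is within $O(n^{-2})$ of a polynomial of degree $n$. There are also even non-negative trigonometric polynomials of degree at most $n$, the Jackson kernels, that integrate to one on $[-\pi,\pi]$ and have first absolute moment $O(1/n)$.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rates}}]
(i) The function $t^\alpha$ is a polynomial of degree at most $m^*$ if and only if $\alpha\in\{1,\dots,m\}$. For a convex or concave function, the error of best affine approximation is half the largest vertical distance to its chord. Here that distance is $\max_t|t-t^\alpha|$, which is attained at $t=\alpha^{-1/(\alpha-1)}$ and equals $|\alpha-1|\alpha^{-\alpha/(\alpha-1)}$.

(ii) Substituting $t=v^2$ and symmetrising shows that $E_n(t^\alpha)$ is the error of best approximation of $|v|^{2\alpha}$ on $[-1,1]$ in degree $2n$. Now apply \eqref{bernstein} and Theorem~\ref{thm:minimax}(i).

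(iii) The limit is $\theta_f$ for $f(\bs t)=\max_it_i^\alpha$, and we use Theorem~\ref{thm:minimax}(ii). Under $t_i=(1+\cos\psi_i)/2$, the function $f$ becomes $\max_i|\cos(\psi_i/2)|^{2\alpha}$. This is periodic and even in each variable, and H\"older continuous of order $\min(1,2\alpha)$. Convolve it in each variable with a Jackson kernel of degree at most $(m-r)/r$. The result is even in each variable, so it is a polynomial in $\bs t$ of total degree at most $m-r$. By Jensen's inequality its error is $O(m^{-\min(1,2\alpha)})$.

For the lower bound we restrict $f$ to lines, which cannot increase the approximation error. If $\alpha<1/2$, the line $(t,0,\dots,0)$ and part (ii) give the order $m^{-2\alpha}$. For any $\alpha$, on the line $\big((1+v)/2,(1-v)/2,0,\dots,0\big)$, $|v|\le1$, we have $f=2^{-\alpha}(1+|v|)^\alpha$. The function $(1+|v|)^\alpha-\alpha|v|$ is twice continuously differentiable. By Jackson's theorem and \eqref{bernstein}, $E_{m^*}(f)\ge\{2^{-\alpha}\alpha B_1+o(1)\}/m$.
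\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:poly}}]
The integral equals $\sum_kg\big((G\bs a_k)_K\big)$. If $g$ is a polynomial and $\alpha\in\{1,\dots,m\}$, then $g\big((G\bs x)_K\big)$ is a sum of monomials of degree $\alpha$, and so is $m$-local.

Conversely, let $f$ be the restriction of $g$ to $[0,1]^r$. By homogeneity, the integral equals $\sigma_{M_K}^\alpha\theta_f$. The models in \eqref{gap} have the same $\sigma_{M_K}$, so the integral can be determined in dimension $m$ only if $E_{m^*}(f)=0$. Then $f$ is a non-zero polynomial of degree at most $m$, with $f(c\bs t)=c^\alpha f(\bs t)$ for $0<c\le1$. Comparing powers of $c$ shows that $\alpha\in\{1,\dots,m\}$ and that every monomial of $f$ has degree $\alpha$. By homogeneity, $g$ equals this polynomial on $\R^r_+$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:window}}]
Put $\kappa=\alpha-m$. The case $\kappa=0$ follows from Theorem~\ref{thm:exact}, so assume that $\kappa\ne0$.

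For the lower bound, apply Lemma~\ref{lem:storm} with $r=1$, $N=m$, $\lambda=\lfloor q/m\rfloor\ge2$ and
\[
\eta=2^{-m}\sum_{k=0}^m(-1)^{m-k}\binom mk\delta_{k/m}.
\]
The minimax error is then at least $\tanh(\tfrac12|\kappa|\log\lambda)\int t^\alpha\,\mathrm d\eta$. By the mean value theorem for finite differences, the integral is a positive multiple of $\alpha(\alpha-1)\cdots(\alpha-m+1)$. It is thus positive and continuous in $\alpha\in[m-1/2,m+1/2]$, and so bounded below by a positive constant depending on $m$. Also $q<m(\lambda+1)\le\lambda^{2+\log_2m}$, and $\tanh z\ge\min(1,z)/2$ for $z\ge0$. The lower bound follows.

For the upper bound, write $y_j=\beta_{ij}x_j$ and $y=\sum_{j\in J}y_j$, so that $0\le y\le x_i$ on $\cX$. Define
\[
g(\bs x)=x_i^\kappa\big\{(x_i-y)^m-(-y)^m\big\}+(-1)^my^{m-1}\sum_{j\in J}y_j^{1+\kappa},
\]
with the first term set to zero when $x_i=0$. Every monomial in braces contains $x_i$, so $g$ is $m$-local. At points of $\cX$ with $x_i=0$, both $g$ and $(G\bs x)_i$ vanish. At points with $x_i=1$,
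\[
\big|g(\bs x)-(1-y)^\alpha\big|\le\big|(1-y)^m-(1-y)^\alpha\big|+\Big|\sum_{j\in J}y_j^{1+\kappa}-y\Big|.
\]
For $t\in[0,1]$ and $a,b\ge1/2$ we have $|t^a-t^b|\le|a-b|$, since $t^{1/2}|\log t|\le1$. The sum $\sum_jy_j^{1+\kappa}$ lies between $y^{1+\kappa}$ and $q^{-\kappa}y^{1+\kappa}$. The right-hand side is therefore at most $2|\kappa|+q^{|\kappa|}-1$. By homogeneity, the rule $H(g)/\sigma_i^\alpha$ has at most this error, which does not exceed $4|\kappa|\log q$ when $|\kappa|\log q\le1$. Otherwise use the constant rule $1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:observed}}]
If $E_{m^*}(f)=0$, take two identical models. Otherwise start from the two models in \eqref{gap}, whose hidden nodes are sources, and fix an integer $n\ge m/\varepsilon$. Replace each hidden node $k$ by $n_k\ge n$ observed sources with unit scalings, each having edge weights $n_k^{-1/\alpha}\bs u_k$ into $V$. Choose the $n_k$ so that both models receive the same number of new nodes. Listing the new nodes first, then $J$, and then $K$ gives a causal order for both.

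The replacement does not change $H(g)$ when $g$ depends only on the original coordinates, and it does not change \eqref{G} for $i\in K$. It therefore preserves $\theta_f$ and the $\sigma_i$, which gives (ii).

For (i), split $S$ into its original nodes $S_0$ and its new nodes $S_1$. For a column $k$ of the new model, let $b_k=\max_{i\in S_0}(w_ia_{ik}/\sigma_i)^\alpha$, with $b_k=0$ if $S_0$ is empty. The row of a new node has a single non-zero entry, equal to one, in its own column. Hence
\[
\sigma_Y^\alpha=\sum_kb_k+\sum_{k\in S_1}w_k^\alpha-\sum_{k\in S_1}\min(b_k,w_k^\alpha).
\]
The first sum is determined by $H_{S_0}$, so the first two sums are the same in both models. For $k\in S_1$ and $i\in S_0$ we have $a_{ik}^\alpha\le\sigma_i^\alpha/n$, and so $b_k\le1/n$. The last sum thus lies in $[0,m/n]\subseteq[0,\varepsilon]$ in both models, which proves (i).
\end{proof}

\end{document}
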